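\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathop{\rm E}\nolimits}
\newcommand{\sinc}{\mathop{\rm sinc}\nolimits}
\newcommand{\T}{\mathcal T}
\newcommand{\Info}{\mathcal I}

\begin{document}

\title{Efficient quantile regression for censored residual life\\ across landmark times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression models for the $\tau$-th quantile of residual life are stated for a range of landmark times, but are usually fitted one landmark at a time. We determine how much information this gives up. We consider a log-linear model that holds at one quantile level on an interval of landmarks, with finitely many bounded baseline covariates, independent censoring, a positive Lipschitz hazard, and all modeled quantiles inside follow-up. We derive the semiparametric efficiency bound for the whole coefficient path and construct an estimator that attains it. The estimator is a generalized least squares update of the induced smoothed estimator. It requires a hazard estimate that converges at some polynomial rate, however slow. We give a necessary and sufficient condition for the other landmarks to add no information. In exponential regression, the gain from using them is unbounded. Without censoring and with strong effects of continuous covariates, the efficient variance at a landmark that almost no subject reaches can be arbitrarily close to $\tau$ times the variance of ordinary quantile regression on the entire cohort, and the factor $\tau$ is sharp. For exponential regression we also obtain a spectral formula for the bound as $\tau\to0$.
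\end{abstract}

\section{Introduction}\label{sec:intro}

A patient who is event-free at a follow-up visit wants to know how much time remains. Quantiles of residual life answer this question on the time scale. The question returns at every visit, so the object of interest is a path of regression coefficients indexed by the visit time, or landmark. \citet{kck}, for example, plot the effects of several factors on the residual longevity of dental restorations for landmarks between zero and two years. Heavy censoring confines them to low quantiles, and many of their standard errors grow considerably at the later landmarks. It is natural to ask whether this imprecision is unavoidable.

Estimating equations for a quantile of residual life were proposed by \citet{jung} and \citet{kzj}. \citet{li} allowed longitudinal covariates, and \citet{kck} applied the induced smoothing of \citet{bw} to simplify computation and variance estimation. \citet{hong} recently developed a causal framework for these quantiles. In the regression methods just cited, the estimate at a landmark $t$ uses the model at $t$ only and discards the subjects who failed earlier. \citet{my} and \citet{mw} combine landmarks through parametric or spline forms for the coefficients, and landmark supermodels serve a similar purpose for hazards \citep{vh,sandqvist}. To our knowledge, the efficiency bound for an unspecified coefficient path has not been obtained.

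One might expect that nothing can be borrowed at the $n^{-1/2}$ scale, since every new landmark brings its own free coefficient. We show that this is false. The model ties a subject's hazard at time $t$ to the hazard one residual quantile later. A local change in the coefficients is therefore repeated at a sequence of later times. Those times depend on the covariates, so in general no common coefficient path can cancel the repetitions for all subjects.

We assume that the model holds at one level $\tau$ throughout an interval of landmarks. We also assume bounded baseline covariates, independent censoring, a positive Lipschitz hazard and sufficient follow-up. Under these conditions we obtain the following results.
\begin{enumerate}
\item The information about the coefficient path is an explicit quadratic form, and its reproducing kernel is the efficiency bound (Theorem~\ref{thm:bound}).
\item One update of the induced smoothed estimator attains the bound as a process in the landmark time. It needs a hazard estimate with some polynomial rate of convergence. A histogram suffices, in any fixed dimension, if the hazard is H\"older continuous in the covariates (Theorem~\ref{thm:eff}).
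\item We characterize exactly when the other landmarks add nothing. This happens in saturated designs. For continuous covariates with a nonzero effect, every contrast gains as soon as some subjects reach their residual quantile within the interval of landmarks (Theorem~\ref{thm:when}).
\item In exponential regression we find the sharp limit of the gain without censoring, and show that the variance need not grow as the risk set empties (Theorem~\ref{thm:range}). With censoring, we compute the limit of the bound at low quantiles (Theorem~\ref{thm:low}).
\end{enumerate}

Several of the tools are borrowed. Optimal weighting of finitely many conditional moments is due to \citet{chamberlain}; see \citet{np} for quantile regression. Reproducing kernel norms for a continuum of moments go back to \citet{parzen} and \citet{cf}. We use augmented censoring weights \citep{rr,rubin} and sample splitting \citep{schick}. The closest efficiency results that we know of pool across quantile levels at a single time origin \citep{chen,lee}. There the time intervals involved are nested. Here they slide, and this produces the repetitions described above.

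Section~\ref{sec:model} presents the model and the estimator, and Section~\ref{sec:comp} lists the computing steps. Section~\ref{sec:asymp} states the asymptotic properties. Section~\ref{sec:compare} measures the gain in exponential regression, and Section~\ref{sec:disc} discusses the scope of the results. The proofs are in the appendices.

\section{Model and Estimation}\label{sec:model}

\subsection{Semiparametric quantile regression model}

Let $T$ be a failure time and $X\in\mathcal X\subset\mathbb R^p$ a covariate vector whose first coordinate is one. The censoring time $C$ is independent of $(T,X)$ and has survival function $G$. The data are $n$ independent copies of $(Z,\delta,X)$, where $Z=\min(T,C)$ and $\delta=I[T\le C]$. Write $S_x$, $\Lambda_x$ and $\lambda_x$ for the survival, cumulative hazard and hazard functions of $T$ given $X=x$. The probability of being at risk at time $s$ is $y_x(s)=S_x(s)G(s)$.

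Fix $\tau\in(0,1)$ and an interval of landmarks $\T=[0,t^*]$ with $t^*>0$. We assume that the $\tau$-th quantile of $T-t$, given $T>t$ and $X=x$, is
\begin{equation}\label{eq:model}
\theta_x(t)=\exp\{x^\top\beta_0(t)\},\qquad t\in\T,\ x\in\mathcal X,
\end{equation}
where the path $\beta_0$ is unspecified. Put $c=-\log(1-\tau)$ and $g_x(t)=t+\theta_x(t)$. We call $W_x(t)=(t,g_x(t)]$ the \emph{window} at $t$. For a positive hazard, \eqref{eq:model} is equivalent to
\begin{equation}\label{eq:abel}
\Lambda_x\{g_x(t)\}-\Lambda_x(t)=c,\qquad t\in\T.
\end{equation}

This model is large. Take any smooth path with $g_x'>0$, and any positive hazard on $W_x(0)$ with integral $c$. The recursion $\lambda_x\{g_x(t)\}=\lambda_x(t)/g_x'(t)$ then gives a solution of \eqref{eq:abel}. Without covariates, this functional equation was studied by \citet{gl}.

\subsection{Estimation via a single landmark}

Let $\hat G$ be the Kaplan--Meier estimator of $G$ and $\Phi$ the standard normal distribution function. The estimator $\tilde\beta(t)$ of \citet{kck}, with smoothing matrix $n^{-1}I_p$, is a root of
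\begin{equation}\label{eq:is}
\tilde U_t(\beta)=\frac1n\sum_{i=1}^n I[Z_i>t]X_i\left\{\Phi\Big(\frac{X_i^\top\beta-\log(Z_i-t)}{n^{-1/2}\|X_i\|}\Big)\frac{\delta_i\hat G(t)}{\hat G(Z_i-)}-\tau\right\}.
\end{equation}
To describe the best that a single landmark can offer, define
\begin{equation}\label{eq:aK}
a_x(t)=\lambda_x\{g_x(t)\}\theta_x(t),\qquad K_x(s,t)=\int_{W_x(s)\cap W_x(t)}\frac{d\Lambda_x}{y_x},
\end{equation}
and
\begin{equation}\label{eq:Sigma}
\Sigma(t)=\left[\E\left\{\frac{a_X(t)^2}{K_X(t,t)}XX^\top\right\}\right]^{-1}.
\end{equation}
When \eqref{eq:model} is imposed at $t$ alone, no regular estimator has asymptotic covariance below $\Sigma(t)$; see Theorem~\ref{thm:bound}(d). We use $\Sigma(t)$ as the benchmark, so the gains reported below cannot be obtained by reweighting subjects at one landmark.

\subsection{Estimation via all landmarks}\label{sec:est}

Let $m$ be a power of two and $t_j=jt^*/m$, $j=0,\dots,m$. Split the sample into two halves. On one half, compute $\hat G$, the roots $\check\beta_j$ of \eqref{eq:is} at the $t_j$, and a hazard estimate $\hat\lambda_x$. These give plug-in versions $\hat S_x$, $\hat y_x$, $\hat g_x(t_j)=t_j+\exp(x^\top\check\beta_j)$, $\hat a_x(t_j)$ and $\hat K_x(t_j,t_k)$.

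For each subject in the other half, let $N(s)=\delta I[Z\le s]$ and form the augmented surrogate for $I[T>s]$,
\[
\hat Y(s)=\hat S_X(s)\left\{1-\int_0^s\frac{dN(u)-I[Z\ge u]\hat\lambda_X(u)\,du}{\hat y_X(u)}\right\}.
\]
The residual vector $\hat\rho$ of this subject has entries
\begin{equation}\label{eq:rho}
\hat\rho_j=\frac{(1-\tau)\hat Y(t_j)-\hat Y\{\hat g_X(t_j)\}}{(1-\tau)\hat S_X(t_j)},\qquad j=0,\dots,m.
\end{equation}
Let $\hat K$ be the matrix with entries $\hat K_X(t_j,t_k)$. Let $\hat D$ be the $(m+1)\times(m+1)p$ block diagonal matrix with blocks $\hat a_X(t_j)X^\top$. Stack the $\check\beta_j$ in a vector $\check\beta$, and write $\mathbb P$ for the average over the second half. The update is
\begin{equation}\label{eq:update}
\check\beta-\hat J^{-1}\,\mathbb P(\hat D^\top\hat K^{-1}\hat\rho),\qquad \hat J=\mathbb P(\hat D^\top\hat K^{-1}\hat D).
\end{equation}
Exchange the halves and average the two updates, with weights proportional to the sizes of the halves over which $\mathbb P$ is taken. Denote the resulting blocks by $\hat\beta_0,\dots,\hat\beta_m$. The proposed estimator is
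\begin{equation}\label{eq:final}
\hat\beta(t)=\tilde\beta(t)+\big\{\text{linear interpolation at $t$ of the corrections }\hat\beta_j-\tilde\beta(t_j)\big\},
\end{equation}
where $\tilde\beta$ uses the full sample. Only the corrections are interpolated, so a slowly growing grid causes no approximation bias.

\subsection{Variance estimation}

Average the two matrices $\hat J^{-1}$ and let $\hat\Gamma(t_j,t_k)$ be the $(j,k)$ block of the average. Extend $\hat\Gamma$ to $\T^2$ by bilinear interpolation. We estimate the covariance of $\hat\beta(s)$ and $\hat\beta(t)$ by $n^{-1}\hat\Gamma(s,t)$. No resampling is required.

\section{Computation}\label{sec:comp}

The procedure has four steps.
\begin{enumerate}
\item[]\textbf{Step 1}: Solve \eqref{eq:is} on the full sample. On each half, solve it at the grid points and compute $\hat G$ and $\hat\lambda$.
\item[]\textbf{Step 2}: For each subject, compute $\hat\rho$, $\hat K$ and $\hat D$ from the estimates of the opposite half.
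\item[]\textbf{Step 3}: Compute the two updates \eqref{eq:update} and average them.
\item[]\textbf{Step 4}: Form $\hat\beta$ by \eqref{eq:final}, and form $\hat\Gamma$.
\end{enumerate}
There is no iteration after Step 1. Under the conditions below, all quantities are well defined with probability tending to one. On the remaining event they may be defined arbitrarily.

One admissible $\hat\lambda$ is a histogram. Partition time and covariates into cubes of side $n^{-1/\{4(p+2)\}}$. In each cube, divide the number of observed failures by the total time at risk, with $0/0=0$. Then truncate the ratio to $[1/\log\log n,\log\log n]$.

\section{Asymptotic properties}\label{sec:asymp}

The distribution $P$ of the data and the dimension $p$ are fixed as $n\to\infty$. Conditions C1--C3 play the same roles as those of \citet{kck}. Condition C4 concerns the estimator only.
\begin{enumerate}
\item[C1] On an interval $[0,\nu]$, the hazard $\lambda_x$ is bounded, bounded away from zero and Lipschitz, uniformly in $x\in\mathcal X$.
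\item[C2] The set $\mathcal X$ is bounded and $\E(XX^\top)$ is positive definite.
\item[C3] The function $G$ is continuous on $[0,\nu]$, with $G(0)=1$ and $G(\nu)>0$, and $\sup_{x\in\mathcal X,\,t\in\T}g_x(t)<\nu$.
\item[C4] The estimate $\hat\lambda$ takes values in $[1/\log\log n,\log\log n]$, and for some $\alpha>0$,
\[
\int\sup_{s\le\nu}|\hat\lambda_x(s)-\lambda_x(s)|^2\,dP_X(x)=O_p(n^{-\alpha}).
\]
\end{enumerate}

We first define the information. Let $H^1$ be the space of absolutely continuous functions on $\T$ with square integrable derivative, with $\|\mu\|_{H^1}^2=\int(\|\mu\|^2+\|\mu'\|^2)$. Fix $x$ and a scalar $\mu\in H^1$. For $0\le u<g_x(0)$, put $u_0=u$ and $u_{j+1}=g_x(u_j)$, and stop at the first index $\ell$ with $u_\ell>t^*$. Along this orbit, set
\[
w_j=y_x(u_j),\qquad w=\sum_{j=0}^{\ell}w_j,\qquad d_j=\sum_{i<j}\frac{\mu'(u_i)}{\lambda_x(u_i)},\qquad \bar d=\frac1w\sum_{j=0}^{\ell}w_jd_j.
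\]
With all integrals taken over $u\in[0,g_x(0))$, define
\begin{equation}\label{eq:Q}
Q_x(\mu)=\int\sum_{j=0}^{\ell}w_j(d_j-\bar d)^2\,d\Lambda_x+\frac{\{\mu(0)+\int\bar d\,d\Lambda_x\}^2}{\int w^{-1}\,d\Lambda_x}.
\end{equation}
For an $\mathbb R^p$-valued $b\in H^1$, let
\[
\Info(b)=\E\,Q_X(a_XX^\top b),
\]
and write $\Info(\cdot,\cdot)$ for the associated bilinear form.

\begin{theorem}\label{thm:bound}
Assume \eqref{eq:model} and Conditions C1--C3.
\begin{enumerate}
\item[(a)] The form $\Info(b)$ lies between two positive multiples of $\|b\|_{H^1}^2$. Hence there is a matrix kernel $\Gamma$ with $\Info\{\Gamma(\cdot,t)e,b\}=e^\top b(t)$ for all $e\in\mathbb R^p$ and $b\in H^1$. In particular,
\begin{equation}\label{eq:sup}
e^\top\Gamma(t,t)e=\sup\big[\{e^\top b(t)\}^2:\ \Info(b)\le1\big].
\end{equation}
\item[(b)] For each continuously differentiable $b$, there is a submodel $P_\epsilon$ through $P$ that satisfies \eqref{eq:model} with path $\beta_0+\epsilon b$. It is differentiable in quadratic mean, with Fisher information $\Info(b)$.
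\item[(c)] If an estimator of $\beta_0$ in $\ell^\infty(\T)^p$ is regular along these submodels, its limit at rate $n^{1/2}$ is the sum of a centered Gaussian process $\mathbb G$ with covariance $\Gamma$ and an independent term. The same holds for estimators of $\beta_0(t)$, with $\mathbb G(t)$ in place of $\mathbb G$.
\item[(d)] If an estimator of $\beta_0(t)$ is regular in the larger model that imposes \eqref{eq:model} only at $t$, its limit is the sum of an $N\{0,\Sigma(t)\}$ vector and an independent term.
\end{enumerate}
\end{theorem}

The proposed estimator attains the bound.

\begin{theorem}\label{thm:eff}
Assume \eqref{eq:model} and Conditions C1--C4. Let $m\to\infty$ with $m=O(\log n)$. Then $n^{1/2}(\hat\beta-\beta_0)$ converges weakly to $\mathbb G$ in $\ell^\infty(\T)^p$, and $\hat\beta$ is regular along the submodels of Theorem~\ref{thm:bound}(b). Moreover, $\hat\Gamma\to\Gamma$ uniformly on $\T^2$ in probability.

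Under C1--C3, the histogram of Section~\ref{sec:comp} satisfies C4 whenever $\lambda_x(s)$ is H\"older continuous in $x$, with any positive exponent, uniformly in $s\le\nu$.
\end{theorem}

We next compare $\Gamma(t_0,t_0)$ with $\Sigma(t_0)$ at a given landmark $t_0$. Call the design \emph{continuous} if $p\ge2$ and $P(X^\top e=0)=0$ for every $e\ne0$. Put
\[
\kappa_t(x)=\frac{a_x(t_0)K_x(t,t_0)}{a_x(t)K_x(t_0,t_0)}.
\]

\begin{theorem}\label{thm:when}
Assume \eqref{eq:model} and Conditions C1--C3, and let $t_0\in\T$. Then $\Gamma(t_0,t_0)\preceq\Sigma(t_0)$.
\begin{enumerate}
\item[(a)] Equality holds if and only if, for every $t\in\T$, there is a matrix $M_t$ with $\kappa_t(X)X=M_tX$ almost surely. This is the case if $X$ takes exactly $p$ values, or if $T$ is independent of $X$.
\item[(b)] Suppose that the design is continuous, that some coefficient of $\beta_0(t_0)$ other than the intercept is nonzero, and that $P\{g_X(t_0)<t^*\}>0$. Then $\Sigma(t_0)-\Gamma(t_0,t_0)$ is positive definite.
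\end{enumerate}
\end{theorem}

The main simulation design of \citet{kck} has a single binary covariate. It falls under (a), so no gain from other landmarks could be seen there.

\section{Efficiency comparisons}\label{sec:compare}

We measure the gain in exponential regression, where $\lambda_x$ is constant in time and $\log\lambda_x$ is linear in $x$. Model \eqref{eq:model} then holds at every landmark and every level. Both bounds remain semiparametric: neither uses the knowledge that $T$ is exponential or that $\beta_0$ is constant.

Without censoring, \eqref{eq:Sigma} becomes
\begin{equation}\label{eq:expS}
\Sigma(t)=\frac{\tau}{(1-\tau)c^2}\big[\E\{S_X(t)XX^\top\}\big]^{-1}.
\end{equation}
This is the usual covariance of quantile regression among the subjects at risk at $t$. In particular, $\Sigma(0)$ is that of ordinary quantile regression on the entire cohort, and it does not depend on $\beta_0$.

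\begin{theorem}\label{thm:range}
Consider exponential regression without censoring, under Condition C2. Then
\[
\tau\Sigma(0)\preceq\Gamma(t,t)\preceq\Sigma(t)\qquad\text{for all }t\in\T.
\]
The lower bound is sharp. For every continuous design, $t_0\in(0,t^*]$ and $\varepsilon>0$, there is a coefficient vector for which
\[
P(T>t_0)\le\varepsilon\qquad\text{and}\qquad\Gamma(t,t)\preceq(1+\varepsilon)\tau\Sigma(0)\quad\text{for all }t\in\T.
\]
\end{theorem}

In the second statement, every eigenvalue of $\Sigma(t_0)$ is at least a constant multiple of $1/\varepsilon$, while $\Gamma(t_0,t_0)$ stays bounded. Thus the number at risk need not be the effective sample size at a landmark. The proof shows why. A few long-lived subjects determine how the coefficients change over $\T$. The many subjects who fail before $t_0$ determine their level. This example uses strong covariate effects and long follow-up of the survivors.

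The next result keeps the covariate effects fixed, allows censoring, and treats low quantiles. Write $\sinc z=(\sin z)/z$ and define the decreasing limit
\[
F(\omega)=\lim_{\epsilon\downarrow0}\left[\E\left\{\frac{y_X(t_0)\lambda_XXX^\top}{\epsilon+\sinc^2\{\omega/(2\lambda_X)\}}\right\}\right]^{-1}.
\]

\begin{theorem}\label{thm:low}
Consider a fixed exponential regression model under Condition C2. Let $G$ be continuous and positive on $[0,\nu]$ for some $\nu>t^*$, with $G(0)=1$, and let $t_0\in(0,t^*)$. As $\tau\to0$,
\[
\tau\Sigma(t_0)\to\big[\E\{y_X(t_0)XX^\top\}\big]^{-1},\qquad
\tau\Gamma(t_0,t_0)\to\frac1{2\pi}\int_{-\infty}^\infty F(\omega)\,d\omega.
\]
Suppose in addition that the covariates other than the intercept have a positive continuous density on an open set on which $\lambda_x$ takes every value in $(\lambda_*,3\lambda_*)$, for some $\lambda_*>0$. Then $F(\omega)=0$ for almost all $|\omega|>4\pi\lambda_*$, and
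\begin{equation}\label{eq:cut}
\lim_{\tau\to0}\tau\Gamma(t_0,t_0)\preceq\left[\E\left\{\frac{\lambda_X}{4\lambda_*}\,y_X(t_0)XX^\top\right\}\right]^{-1}.
\end{equation}
\end{theorem}

A single-landmark analysis learns from each subject over that subject's own window, which is short when the risk is high. By \eqref{eq:cut}, the efficient analysis does at least as well, in the limit, as if every subject had a window one quarter as long as that of a subject with hazard $\lambda_*$. This holds however small the probability of the open set is.

\section{Discussion}\label{sec:disc}

Assuming a residual life model over an interval of landmarks is a real restriction, even when the coefficients vary freely. Under Conditions C1--C4, we have computed the information that this restriction supplies and shown that one update of the induced smoothed estimator recovers all of it.

The gain depends on the assumption. If \eqref{eq:model} holds only at the landmark of interest, the proposed estimator may be inconsistent and a single-landmark method should be used. Our results are first-order statements for a fixed distribution. In Theorems~\ref{thm:range} and \ref{thm:low}, the sample size tends to infinity before the other limit is taken, and large samples may be needed to approach the largest gains. We have not studied finite-sample performance or the practical choice of $m$.

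Theorem~\ref{thm:eff} allows an arbitrarily slow polynomial rate for the hazard because $G$ is estimated at rate $n^{-1/2}$. It does not cover covariate-dependent censoring. Time-dependent covariates, as in \citet{li}, and models imposed at several quantile levels are also outside its scope.

\section*{Appendix A. Proof of Theorem~\ref{thm:bound}}

We drop the subscript $x$ when $x$ is fixed. By \eqref{eq:abel} and C1--C3, $g$ is continuously differentiable and $g'(t)=\lambda(t)/\lambda\{g(t)\}$. Hence, for some $c_0>0$ not depending on $x$,
\begin{equation}\label{eq:gb}
g(t)-t\ge c_0,\qquad c_0\le g'(t)\le1/c_0.
\end{equation}
Also, $a$ and $1/a$ are bounded and Lipschitz, uniformly in $x$. Since $\mathcal X$ spans $\mathbb R^p$, the path $\beta_0$ is continuously differentiable.

\begin{lemma}\label{lem:window}
Let $g:\T\to[0,\nu]$ be continuously differentiable and satisfy \eqref{eq:gb}. Put $L\eta(t)=\int_t^{g(t)}\eta(s)\,ds$. There is a constant $c_1$, depending only on $c_0$, $t^*$ and $\nu$, with the following properties.
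\begin{enumerate}
\item[(i)] $\|L\eta\|_{H^1}\le c_1\|\eta\|_2$ for $\eta\in L^2[0,\nu]$.
\item[(ii)] $L$ has a linear right inverse $R$ with $\|R\mu\|_2\le c_1\|\mu\|_{H^1}$ and $\|R\mu\|_\infty\le c_1\{|\mu(0)|+\|\mu'\|_\infty\}$.
\item[(iii)] The matrix $K^0$ whose entries are the lengths of $(t_j,g(t_j)]\cap(t_k,g(t_k)]$ has smallest eigenvalue at least $1/(c_1m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $(L\eta)'=(\eta\circ g)g'-\eta$, which gives (i). For (ii), define $\eta=R\mu$ as $\mu(0)/g(0)$ on $[0,g(0))$ and as zero beyond $g(t^*)$. In between, use
\[
\eta\{g(t)\}=\{\eta(t)+\mu'(t)\}/g'(t),\qquad t\in\T.
\]
The recursion has at most $\nu/c_0$ steps, and each step is bounded in $L^2$ and in $L^\infty$. The functions $L\eta$ and $\mu$ agree at zero and have the same derivative.

For (iii), let $\mu$ interpolate $z\in\mathbb R^{m+1}$ linearly on the grid. Then $\|\mu\|_{H^1}=O(m^{1/2}\|z\|)$, and
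\[
\|z\|^2=\sum_jz_j\,LR\mu(t_j)=\int\Big\{\sum_jz_jI[t_j<s\le g(t_j)]\Big\}R\mu(s)\,ds\le(z^\top K^0z)^{1/2}\|R\mu\|_2.
\]
Now apply (ii) and enlarge $c_1$.
\end{proof}

\begin{lemma}\label{lem:Q}
For $\mu\in H^1$,
\[
Q_x(\mu)=\min\Big\{\int_0^\nu h^2y_x\,d\Lambda_x:\ \int_{W_x(t)}h\,d\Lambda_x=\mu(t)\text{ for all }t\in\T\Big\}.
\]
The minimizer is linear in $\mu$. Its supremum norm is $O\{|\mu(0)|+\|\mu'\|_\infty\}$, uniformly in $x$.
\end{lemma}

\begin{proof}
Since $(\lambda\circ g)g'=\lambda$, the constraints are equivalent to $\int_0^{g(0)}h\,d\Lambda=\mu(0)$ together with $h\circ g=h+\mu'/\lambda$ almost everywhere on $\T$. The second condition says that $h(u_j)=h(u)+d_j$ on almost every orbit. The orbits partition $[0,g(t^*)]$, and $g$ preserves the measure $d\Lambda$. Beyond $g(t^*)$ it is best to take $h=0$. The objective is then
\[
\int_0^{g(0)}\Big[\sum_jw_j(d_j-\bar d)^2+w\{h(u)+\bar d\}^2\Big]d\Lambda.
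\]
The integral of $h+\bar d$ over $[0,g(0))$ is prescribed. By the Cauchy--Schwarz inequality, the minimum is \eqref{eq:Q}, attained at
\[
h(u_j)=d_j-\bar d+\frac{\mu(0)+\int\bar d\,d\Lambda}{w\int w^{-1}d\Lambda}.
\]
The remaining claims follow from this formula, since the orbits have bounded length.
\end{proof}

Let $\mathcal L$ be the Hilbert space of functions $h(s,x)$ with inner product
\[
\langle h,k\rangle=\E\int_0^\nu h(s,X)k(s,X)y_X(s)\,d\Lambda_X(s).
\]
With the martingale $dM(s)=dN(s)-I[Z\ge s]\,d\Lambda_X(s)$, this is the covariance of $\int h\,dM$ and $\int k\,dM$. Let $h_b(\cdot,x)$ be the minimizer in Lemma~\ref{lem:Q} for $\mu=a_xx^\top b$. It is linear in $b$, and $\|h_b\|^2=\Info(b)$.

\medskip\noindent\emph{Proof of (a).} By Lemmas~\ref{lem:window} and \ref{lem:Q}, $Q_x(\mu)$ is comparable to $\|\mu\|_{H^1}^2$, uniformly in $x$. Multiplication by $a_x$ or $1/a_x$ is uniformly bounded on $H^1$. By C2, $\E\|X^\top b\|_{H^1}^2$ is comparable to $\|b\|_{H^1}^2$. This proves the equivalence of norms. Point evaluation is continuous on $H^1$, so the Riesz theorem gives $\Gamma$ and \eqref{eq:sup}.

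\medskip\noindent\emph{Proof of (b).} Let $h=h_b$, which is bounded, and let $g_\epsilon(t)=t+\theta(t)\exp\{\epsilon x^\top b(t)\}$. For small $|\epsilon|$, Lemma~\ref{lem:window} applies to $g_\epsilon$ with constants that do not depend on $x$ or $\epsilon$. Call the resulting operators $L_\epsilon$ and $R_\epsilon$. On $[0,\nu]$ define
\[
\lambda_\epsilon=\lambda(1-\epsilon h)+R_\epsilon r_\epsilon,\qquad r_\epsilon=c-L_\epsilon\{\lambda(1-\epsilon h)\}.
\]
Then $L_\epsilon\lambda_\epsilon=c$ exactly. By \eqref{eq:abel},
\[
\frac{r_\epsilon}{\epsilon}=L_\epsilon(\lambda h)-\int_0^1(\lambda\circ g_{z\epsilon})\,\theta\,e^{z\epsilon x^\top b}\,x^\top b\,dz.
\]
Both terms and their derivatives in $t$ are uniformly bounded.

For any $f\in L^2[0,\nu]$, we have $f\circ g_\epsilon\to f\circ g$ in $L^2(\T)$. This is clear for continuous $f$, and follows in general by approximation because $g_\epsilon'$ is bounded below. Apply it to $f=\lambda h$ and $f=\lambda'$. Both terms above then converge in $H^1$ to $a\,x^\top b$, so $r_\epsilon/\epsilon\to0$ in $H^1$ for each $x$. By Lemma~\ref{lem:window}(ii) and dominated convergence, $(1-\lambda_\epsilon/\lambda)/\epsilon$ is uniformly bounded and converges to $h$ in $\mathcal L$. In particular, $\lambda_\epsilon$ is positive for small $|\epsilon|$.

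Define $P_\epsilon$ by this hazard, keeping $G$, the law of $X$, and the law of $T$ given $X$ and $T>\nu$ unchanged. It satisfies \eqref{eq:model} with path $\beta_0+\epsilon b$. Its log likelihood ratio is
\[
\int_0^\nu\log(\lambda_\epsilon/\lambda)\,dN-\int_0^\nu I[Z\ge s](\lambda_\epsilon-\lambda)\,ds.
\]
After division by $\epsilon$, this is bounded and converges in $L^2(P)$ to $-\int h_b\,dM$. Hence the submodel is differentiable in quadratic mean with that score, whose variance is $\Info(b)$.

\medskip\noindent\emph{Proof of (c).} We use the convolution theorem \citep[Theorem 3.11.2]{vw}. It concerns locally asymptotically normal experiments indexed by an inner product space, and a Banach-valued parameter with continuous linear derivative $\dot\beta$. It states that the tight limit of a regular estimator is the sum of a centered Gaussian element and an independent term. A continuous linear functional $f$ of the Gaussian element has variance $\|f\circ\dot\beta\|^2$.

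By (b), the experiments at $\epsilon=n^{-1/2}$ are locally asymptotically normal, indexed by the continuously differentiable $b$ with inner product $\Info$. The derivative is $b\mapsto b$, which is continuous into $\ell^\infty(\T)^p$ by (a). These $b$ are dense in $H^1$, so the Gaussian element has covariance $\Gamma$. The same argument applies to $b\mapsto b(t)$.

\medskip\noindent\emph{Proof of (d).} For $b\in\mathbb R^p$, define $g_\epsilon(t)$ as above and take
\[
\lambda_\epsilon(s)=\lambda(s)\Big\{1-k_\epsilon\frac{I[s\in W(t)]}{y(s)}\Big\},\qquad
k_\epsilon=\frac{\Lambda\{g_\epsilon(t)\}-\Lambda\{g(t)\}}{\int_t^{\min\{g(t),g_\epsilon(t)\}}y^{-1}d\Lambda}.
\]
This hazard satisfies \eqref{eq:abel} at $t$ with coefficient $\beta_0(t)+\epsilon b$. Also, $k_\epsilon/\epsilon\to a(t)x^\top b/K(t,t)$ uniformly in $x$. As in (b), the submodel is differentiable in quadratic mean, with information $b^\top\Sigma(t)^{-1}b$. The convolution theorem completes the proof. \qed

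\section*{Appendix B. Proof of Theorem~\ref{thm:eff}}

For $\mathcal A\subset\T$, let $\mathcal S(\mathcal A)$ be the set of $h\in\mathcal L$ such that, for every $t\in\mathcal A$, some vector $b_h(t)$ satisfies
\begin{equation}\label{eq:tangent}
\int_{W_X(t)}h(s,X)\,d\Lambda_X(s)=a_X(t)X^\top b_h(t)\quad\text{almost surely}.
\end{equation}
This is a closed subspace. Let $\Pi_{\mathcal A}$ be the projection onto it, applied to vectors by coordinates. Write $\Pi=\Pi_\T$, and $\Pi_m$ for the projection associated with the grid. Define
\[
\varphi_t(s,x)=\{\E(XX^\top)\}^{-1}x\,\frac{I[s\in W_x(t)]}{a_x(t)y_x(s)}.
\]
Then $\langle\varphi_t,h\rangle=b_h(t)$ whenever \eqref{eq:tangent} holds. Moreover, $\|\varphi_s-\varphi_t\|^2=O(|s-t|)$.

\begin{lemma}\label{lem:proj}
\begin{enumerate}
\item[(i)] $\Gamma(s,t)=\langle\Pi\varphi_s,\Pi\varphi_t^\top\rangle$, and $\sup_t\|\Pi_m\varphi_t-\Pi\varphi_t\|\to0$.
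\item[(ii)] Let $\mathcal A$ be the grid or a single landmark. Let $D$ and $K$ be the true counterparts of $\hat D$ and $\hat K$ on $\mathcal A$, and put $J=\E(D^\top K^{-1}D)$. Let $\mathbf 1_W(s,x)$ be the vector of window indicators. Then the stacked vector $(\Pi_{\mathcal A}\varphi_t)_{t\in\mathcal A}$ equals
\[
\chi=J^{-1}D^\top K^{-1}\mathbf 1_W/y,
\]
and its Gram matrix is $J^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $b_h(t)=\langle\varphi_t,h\rangle$, both sides of \eqref{eq:tangent} are continuous in $t$. So if \eqref{eq:tangent} holds on a countable dense set, it holds on all of $\T$ outside a single null set. The spaces associated with the dyadic grids therefore decrease to $\mathcal S(\T)$. Thus $\Pi_m\to\Pi$ strongly, and the convergence is uniform on the compact set $\{\varphi_t:t\in\T\}$.

If $h\in\mathcal S(\T)$, then $b_h\in H^1$ by Lemma~\ref{lem:window}(i). The difference $h-h_{b_h}$ has zero integral over every window, so it is orthogonal to every minimum-norm solution $h_b$. Hence
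\[
\langle h_{\Gamma(\cdot,t)e},h\rangle=\Info\{\Gamma(\cdot,t)e,b_h\}=e^\top b_h(t)=\langle e^\top\varphi_t,h\rangle.
\]
It follows that $e^\top\Pi\varphi_t=h_{\Gamma(\cdot,t)e}$, which gives the formula for $\Gamma$.

(ii) The matrices $K$ and $J$ are invertible by Lemma~\ref{lem:window}(iii) and C2. Since $\int\mathbf 1_W\chi^\top d\Lambda=DJ^{-1}$, the coordinates of $\chi$ lie in $\mathcal S(\mathcal A)$. For $h\in\mathcal S(\mathcal A)$, with $b_h$ stacked over $\mathcal A$, we have $\langle\chi,h\rangle=J^{-1}\E(D^\top K^{-1}D)b_h=b_h$. These two facts identify $\chi$ as the projection and show that its Gram matrix is $J^{-1}$.
\end{proof}

The next lemma is a standard expansion of the initial estimator. See \citet{li} for the non-smooth equation.

\begin{lemma}\label{lem:pilot}
With probability tending to one, \eqref{eq:is} has a root for every $t\in\T$. The process $n^{1/2}\{\tilde\beta(t)-\beta_0(t)\}$ is uniformly $O_p(1)$ and asymptotically equicontinuous in $t$.
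\end{lemma}

\begin{proof}
Let $U_t(\beta)$ be \eqref{eq:is} with $I[Z_i\le t+\exp(X_i^\top\beta)]$ in place of $\Phi(\cdot)$. Then $\tilde U_t(\beta)=\E_\zeta U_t(\beta+n^{-1/2}\zeta)$ for a standard normal vector $\zeta$. Choose a tube $\mathcal N=\{(t,\beta):\|\beta-\beta_0(t)\|\le r\}$ on which all windows lie in $[0,\nu]$.

Let $U_t^\circ$ be $U_t$ with $G$ in place of $\hat G$. On $\mathcal N$ its mean is
\begin{align*}
\bar U_t(\beta)&=G(t)\E\big[X\{(1-\tau)S_X(t)-S_X(t+e^{X^\top\beta})\}\big]\\
&=A_t\{\beta-\beta_0(t)\}+O(\|\beta-\beta_0(t)\|^2).
\end{align*}
Here $A_t=(1-\tau)\E\{y_X(t)a_X(t)XX^\top\}$ is continuous and uniformly positive definite.

The functions $\delta I[t<Z\le t+\exp(X^\top\beta)]$ have polynomial bracketing numbers on $\mathcal N$, because their endpoints are Lipschitz in $(t,\beta)$ and $T$ has a bounded conditional density on $[0,\nu]$. So the summands of $U^\circ$ form a bounded Donsker class that is $L^2(P)$-continuous in $(t,\beta)$. The difference $n^{1/2}(U_t-U_t^\circ)$ is the sample average of these indicators multiplied by
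\[
X\,n^{1/2}\{\hat G(t)/\hat G(Z-)-G(t)/G(Z)\}.
\]
On $[0,\nu]$, the process $n^{1/2}(\hat G-G)$ converges weakly to a process with continuous paths \citep[Chapter 6]{fh}. The displayed factor is therefore $O_p(1)$ and asymptotically equicontinuous in $t$, uniformly in $Z\le\nu$. The Glivenko--Cantelli theorem controls the averages of absolute differences of the indicators. Hence $n^{1/2}(U-\bar U)$ is uniformly $O_p(1)$ and asymptotically equicontinuous on $\mathcal N$.

Since $\hat G(Z_i-)\ge1/n$, we have $\|U_t(\beta)\|=O(n)$ for all $\beta$. The contribution of $\|\zeta\|>\log n$ is thus negligible. Uniformly in $t$ and in bounded $v$, we obtain
\[
n^{1/2}\tilde U_t\{\beta_0(t)+n^{-1/2}v\}=n^{1/2}U_t\{\beta_0(t)\}+A_tv+o_p(1).
\]
On a large sphere, the inner product of this vector with $v$ is positive for all $t$, with probability close to one. The function $\tilde U_t$ is the gradient of a convex function, so it has a root inside the sphere and none outside. Consequently,
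\[
n^{1/2}\{\tilde\beta(t)-\beta_0(t)\}=-A_t^{-1}n^{1/2}U_t\{\beta_0(t)\}+o_p(1)
\]
uniformly in $t$, which proves the lemma.
\end{proof}

\noindent\emph{Expansion on the grid.} We may assume $\alpha\le1/2$. Write $A\lesssim B$ if $A\le(\log n)^qB$ for a fixed $q$ and all large $n$. Put $\Delta(x)=n^{-1/2}+\sup_{s\le\nu}|\hat\lambda_x(s)-\lambda_x(s)|$. By Lemma~\ref{lem:pilot} and C4, with probability tending to one,
\[
\max_j\|\check\beta_j-\beta_0(t_j)\|+\sup_{s\le\nu}|\hat G(s)-G(s)|\lesssim n^{-1/2},\qquad \int\Delta^2\,dP_X\lesssim n^{-\alpha}.
\]
Condition on a training half for which these bounds hold. Expectations below refer to a subject in the other half.

The functions $\hat\lambda$, $\hat S$, $\hat y$ and their reciprocals are $\lesssim1$. The matrix of overlap lengths of the estimated windows differs from $K^0$ by $\lesssim n^{-1/2}$. Since $\hat\lambda/\hat y\ge1/\log\log n$, Lemma~\ref{lem:window}(iii) gives $\|\hat K^{-1}\|+\|K^{-1}\|\lesssim1$ for every $x$. Put $B=D^\top K^{-1}$ and $\hat B=\hat D^\top\hat K^{-1}$. Because $\lambda_x$ is Lipschitz,
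\begin{equation}\label{eq:plug}
\sup_{s\le\nu}|\hat S_x(s)-S_x(s)|+\|\hat D-D\|+\|\hat K-K\|+\|\hat B-B\|\lesssim\Delta(x).
\end{equation}

The conditional mean of $dN-I[Z\ge u]\hat\lambda\,du$ given $X$ is $y(\lambda-\hat\lambda)\,du$. Also, $(S/\hat S)'=-(S/\hat S)(\lambda-\hat\lambda)$. These facts give the exact identity
\begin{equation}\label{eq:dr}
\E\{\hat Y(s)\mid X\}=S(s)-\hat S(s)\int_0^s\frac{S}{\hat S}\Big(\frac{G}{\hat G}-1\Big)(\lambda-\hat\lambda)\,du.
\end{equation}
The last term is $\lesssim n^{-1/2}\Delta(X)$ in absolute value. By \eqref{eq:abel} and a Taylor expansion,
\[
(1-\tau)S(t_j)-S\{\hat g(t_j)\}=(1-\tau)S(t_j)a(t_j)X^\top\{\check\beta_j-\beta_0(t_j)\},
\]
up to an error $\lesssim n^{-1}$.

Let $\beta^*$ be the stacked vector of the $\beta_0(t_j)$, and put $\hat\xi=\hat\rho-\hat D(\check\beta-\beta^*)$. The last three displays yield
\begin{equation}\label{eq:bias}
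\|\E(\hat\xi\mid X)\|\lesssim n^{-1/2}\Delta(X).
\end{equation}
At the true values, \eqref{eq:rho} equals $\rho_j=\int_{W_X(t_j)}dM/y_X$, which has conditional mean zero. We have $\|\hat\xi-\rho\|\lesssim\Delta(X)$ unless a failure is observed between $g_X(t_j)$ and $\hat g_X(t_j)$ for some $j$. That event has probability $\lesssim n^{-1/2}$, and $\|\hat\xi\|+\|\rho\|\lesssim1$ always. Together with \eqref{eq:plug} and \eqref{eq:bias}, this gives
\[
\|\E(\hat B\hat\xi-B\rho)\|\lesssim n^{-1/2-\alpha/2},\qquad
\E\|\hat B\hat\xi-B\rho\|^2\lesssim n^{-\alpha},\qquad
\E\|\hat J-J\|\lesssim n^{-\alpha/2}.
\]

The update \eqref{eq:update} minus $\beta^*$ is exactly $-\hat J^{-1}\mathbb P(\hat B\hat\xi)$. By Lemma~\ref{lem:proj}(ii), $\|J^{-1}\|=O(m)$. Markov's and Chebyshev's inequalities now show that $\|\hat J^{-1}-J^{-1}\|=o_p(n^{-\alpha/4})$ and
\[
-\hat J^{-1}\mathbb P(\hat B\hat\xi)=-\mathbb P(J^{-1}B\rho)+o_p(n^{-1/2}).
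\]
Since $J^{-1}B\rho=\int\chi\,dM$, averaging the two halves gives
\begin{equation}\label{eq:grid}
\max_j\big\|n^{1/2}\{\hat\beta_j-\beta_0(t_j)\}-\mathbb G_n(t_j)\big\|=o_p(1),
\end{equation}
where $\mathbb G_n(t_j)=-n^{-1/2}\sum_i\int\Pi_m\varphi_{t_j}(s,X_i)\,dM_i(s)$.

\medskip\noindent\emph{Convergence of the path.} Extend $\mathbb G_n$ linearly between grid points. By Lemma~\ref{lem:pilot}, $n^{1/2}(\tilde\beta-\beta_0)$ differs from its linear interpolation by $o_p(1)$ uniformly. So \eqref{eq:final} and \eqref{eq:grid} give $n^{1/2}(\hat\beta-\beta_0)=\mathbb G_n+o_p(1)$ uniformly on $\T$.

The summands of $\mathbb G_n(t_j)$ are centered and $\lesssim1$ in norm. Since $\Pi_m$ is a contraction, their increments have variance $O(|t_j-t_k|)$. Thus, for $j\ne k$,
\[
\E\|\mathbb G_n(t_j)-\mathbb G_n(t_k)\|^4=O\{|t_j-t_k|^2+n^{-1}(\log n)^q\}=O(|t_j-t_k|^2).
\]
This bound extends to all pairs of points by linear interpolation. Kolmogorov's criterion shows that $\mathbb G_n$ is tight. By Lemma~\ref{lem:proj}(i), for each $t$,
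\[
\mathbb G_n(t)=-n^{-1/2}\sum_i\int\Pi\varphi_t(s,X_i)\,dM_i(s)+o_p(1).
\]
Hence $\mathbb G_n$ converges weakly to $\mathbb G$.

The covariance of this influence function with the score $-\int h_b\,dM$ is $\langle\Pi\varphi_t,h_b\rangle=b(t)$. Le Cam's third lemma gives regularity, because contiguity preserves tightness. The uniform consistency of $\hat\Gamma$ follows from $\|\hat J^{-1}-J^{-1}\|=o_p(1)$ and Lemma~\ref{lem:proj}.

\medskip\noindent\emph{The histogram.} Put $\gamma=1/\{4(p+2)\}$. There are $O(n^{p\gamma})$ covariate cells. Those with probability below $n^{-(p+1)\gamma}$ have total probability $O(n^{-\gamma})$, and the error on them is $O(\log\log n)$.

Take the time cells to be equal subintervals of $[0,\nu]$ with length of order $n^{-\gamma}$. In every cube over a remaining covariate cell, the expected time at risk per subject is at least a constant multiple of $n^{-(p+2)\gamma}=n^{-1/4}$. By Hoeffding's inequality, the average failure counts and times at risk are all within $n^{-1/2}\log n$ of their means, with probability tending to one. The ratio of the two means is a weighted average of $\lambda$ over the cube. The error on these cubes is therefore $O(n^{-1/4}\log n)$ plus the oscillation of $\lambda$, which is polynomially small. This proves C4. \qed

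\section*{Appendix C. Proof of Theorem~\ref{thm:when}}

Fix $e\in\mathbb R^p$ and let $h=e^\top\Pi_{\{t_0\}}\varphi_{t_0}$. By Lemma~\ref{lem:proj}(ii),
\[
h(s,x)=x^\top\Sigma(t_0)e\,\frac{a_x(t_0)I[s\in W_x(t_0)]}{K_x(t_0,t_0)y_x(s)},\qquad\|h\|^2=e^\top\Sigma(t_0)e.
\]
Since $\mathcal S(\T)\subset\mathcal S(\{t_0\})$, Lemma~\ref{lem:proj}(i) gives $\|\Pi h\|^2=e^\top\Gamma(t_0,t_0)e$. This proves the inequality. Equality in the direction $e$ holds exactly when $h\in\mathcal S(\T)$. By \eqref{eq:tangent}, this means that for each $t$ there is a vector $b(t)$ with
\begin{equation}\label{eq:crit}
\kappa_t(X)X^\top\Sigma(t_0)e=X^\top b(t)\quad\text{almost surely}.
\end{equation}

Requiring \eqref{eq:crit} for all $e$ gives the criterion in (a). If $X$ takes exactly $p$ values, they are linearly independent, so every function of $X$ is linear. If $T$ is independent of $X$, then $\kappa_t$ is constant. The criterion holds in both cases.

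Under the assumptions of (b), $g_X(t_0)$ has no atoms. So there is a $t\in(t_0,t^*)$ for which the event $\{g_X(t_0)\le t\}$ has probability strictly between zero and one. On this event $\kappa_t(X)=0$, and off it $\kappa_t(X)>0$. The design is continuous, so \eqref{eq:crit} on the event forces $b(t)=0$. Off the event it then forces $e=0$. \qed

\section*{Appendix D. Proof of Theorem~\ref{thm:range}}

Here $\theta_x=c/\lambda_x$, $a_x=c$ and $K_x(t,t)=\tau/\{(1-\tau)S_x(t)\}$. Conditions C1 and C3 hold for a large finite $\nu$. The upper bound is part of Theorem~\ref{thm:when}.

For the lower bound, let $b$ be constant. Let $h$ have period $\theta_x$, and on the first window put
\[
h(s)=c\,x^\top b\,\frac{1-\tau}{\tau}\,e^{\lambda_xs}.
\]
Its $d\Lambda_x$-integral over every window is $c\,x^\top b$. Summing over periods, Lemma~\ref{lem:Q} gives
\[
Q_x(c\,x^\top b)\le\frac{(1-\tau)c^2}{\tau}(x^\top b)^2\sum_{j\ge0}(1-\tau)^j=\frac{(1-\tau)c^2}{\tau^2}(x^\top b)^2.
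\]
Thus $\Info(b)\le b^\top\{\tau\Sigma(0)\}^{-1}b$, and \eqref{eq:sup} gives $\Gamma(t,t)\succeq\tau\Sigma(0)$.

For sharpness, let $x^\top\gamma$ be the second coordinate of $x$ minus a high quantile of that coordinate. The design is continuous and bounded, so we can arrange that $0<P(X^\top\gamma>0)\le\varepsilon/2$ and
\begin{equation}\label{eq:most}
\E\{XX^\top I[X^\top\gamma<0]\}\succeq(1+\varepsilon/2)^{-1}\E(XX^\top).
\end{equation}
Take $\beta_0=k\gamma$ and let $k\to\infty$. Then $P(T>t_0)\to P(X^\top\gamma>0)$. Let $b_k$ be any sequence with $\Info(b_k)\le1$ in the $k$-th model.

First consider $x$ with $\theta_x>t^*$. Every orbit that starts at $u\in\T$ has two points, with weights $S_x(u)\ge1-\tau$ and $(1-\tau)S_x(u)$. The first term of \eqref{eq:Q} gives
\[
Q_x(c\,x^\top b_k)\ge\tfrac12(1-\tau)^2c\,\theta_x\int_\T(x^\top b_k')^2.
\]
For some $r>0$, the event $\{X^\top\gamma>r\}$ has positive probability. On it $\theta_X\ge e^{kr}$, and $\E\{XX^\top I[X^\top\gamma>r]\}$ is positive definite. Hence $\int\|b_k'\|^2\to0$. Also $b_k(0)$ is bounded, by \eqref{eq:sup} and $\Gamma(0,0)\preceq\Sigma(0)$. So every subsequence of $b_k$ has a further subsequence that converges uniformly to a constant vector $\bar b$.

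Next consider $x$ with $x^\top\gamma<0$, for which $\theta_x\to0$. The windows $W_x(j\theta_x)$ are disjoint. Lemma~\ref{lem:Q} and the Cauchy--Schwarz inequality on each of them give
\[
Q_x(c\,x^\top b_k)\ge\frac{(1-\tau)c^2}{\tau}\sum_{j\ge0:\ j\theta_x\le t^*}(1-\tau)^j\{x^\top b_k(j\theta_x)\}^2.
\]
Along the subsequence, the right side tends to $(1-\tau)c^2(x^\top\bar b)^2/\tau^2$. Fatou's lemma and \eqref{eq:most} give
\[
\bar b^\top\{\tau\Sigma(0)\}^{-1}\bar b\le1+\varepsilon/2.
\]
Therefore, for large $k$, every $b$ with $\Info(b)\le1$ satisfies $\sup_tb(t)^\top\{\tau\Sigma(0)\}^{-1}b(t)\le1+\varepsilon$. The claim follows from \eqref{eq:sup}. \qed

\section*{Appendix E. Proof of Theorem~\ref{thm:low}}

Conditions C1--C3 hold for small $\tau$, and $c/\tau\to1$. We have $a_x=c$ and $K_x(t_0,t_0)/c\to1/y_x(t_0)$ uniformly in $x$. This gives the limit of $\tau\Sigma(t_0)$.

\medskip\noindent\emph{Reduction to a problem on the line.} For $h\in\mathcal L$, put $k(u,x)=h(t_0+cu,x)$ and $v(u)=b_h(t_0+cu)$. Then \eqref{eq:tangent} becomes
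\begin{equation}\label{eq:ma}
\lambda_X\int_u^{u+1/\lambda_X}k(z,X)\,dz=X^\top v(u)
\end{equation}
for all $u$ with $t_0+cu\in\T$. Also,
\begin{equation}\label{eq:norm}
\|h\|^2/c=\E\int k(u,X)^2\lambda_X\,y_X(t_0+cu)\,du,
\end{equation}
where the integral is over $t_0+cu\in[0,\nu]$. By Lemma~\ref{lem:proj}(i), $c\,e^\top\Gamma(t_0,t_0)e$ is the maximum of $\{e^\top v(0)\}^2$ over the solutions of \eqref{eq:ma} for which \eqref{eq:norm} is at most one.

Let $V(e)$ be the supremum of $\{e^\top v(0)\}^2$ over the pairs that satisfy \eqref{eq:ma} for all real $u$ and
\begin{equation}\label{eq:norm0}
\E\Big\{\lambda_Xy_X(t_0)\int_{\mathbb R}k(u,X)^2\,du\Big\}\le1.
\end{equation}
Any such pair can be restricted to the finite range of $u$. By dominated convergence, its value of \eqref{eq:norm} tends to the left side of \eqref{eq:norm0}. Hence $\liminf c\,e^\top\Gamma(t_0,t_0)e\ge V(e)$.

Conversely, take maximizers $k_\tau$ along any sequence $\tau\to0$. On bounded sets of $u$, the weights in \eqref{eq:norm} converge uniformly and are bounded below. So a subsequence of $k_\tau$ converges weakly in $L^2(du\times P_X)$ on each bounded interval. The limit satisfies \eqref{eq:norm0} by lower semicontinuity. For each $u$, the left side of \eqref{eq:ma} converges weakly in $L^2(P_X)$ and lies in the finite-dimensional space of linear functions of $X$. Hence $v_\tau(u)$ converges and the limit satisfies \eqref{eq:ma}. This proves that $\tau e^\top\Gamma(t_0,t_0)e\to V(e)$.

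\medskip\noindent\emph{Evaluation of $V(e)$.} In this step, hats denote Fourier transforms in $u$. Equation \eqref{eq:ma} implies that $v$ and $v'$ are square integrable, and it is equivalent to
\[
X^\top\hat v(\omega)=e^{i\omega/(2\lambda_X)}\sinc\{\omega/(2\lambda_X)\}\,\hat k(\omega,X).
\]
By Plancherel's theorem, the left side of \eqref{eq:norm0} equals $(2\pi)^{-1}\int q_\omega\{\hat v(\omega)\}\,d\omega$, where
\[
q_\omega(z)=\E\left[\frac{y_X(t_0)\lambda_X|X^\top z|^2}{\sinc^2\{\omega/(2\lambda_X)\}}\right]\in[0,\infty],\qquad z\in\mathbb C^p,
\]
with $0/0=0$. Let $F_\epsilon$ be the matrices that decrease to $F$ in its definition. By monotone convergence and an exchange of suprema,
\[
q_\omega(z)=\sup_\epsilon z^*F_\epsilon(\omega)^{-1}z=\sup_{z'\in\mathbb C^p}\{2\operatorname{Re}(z'^*z)-z'^*F(\omega)z'\}.
\]
It follows that $|e^\top z|^2\le e^\top F(\omega)e\;q_\omega(z)$ whenever $q_\omega(z)$ is finite, and that $q_\omega\{F(\omega)e\}=e^\top F(\omega)e$.

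Since $v(0)=(2\pi)^{-1}\int\hat v$, the Cauchy--Schwarz inequality gives $V(e)\le(2\pi)^{-1}\int e^\top Fe$. A multiple of $\hat v=Fe$ attains this bound. This choice is admissible because $F$ is real and even, $\|F(\omega)\|=O\{(1+\omega^2)^{-1}\}$, and the corresponding $k$ has finite norm. The formula for the limit follows.

\medskip\noindent\emph{The cutoff.} Let $r=|\omega|/(2\pi\lambda_*)>2$, with $r\ne3$. The interval $(r/3,r)$ contains two distinct integers $j$. For each of them, $\sinc\{\omega/(2\lambda_x)\}$ vanishes on the hyperplane $\{x:\lambda_x=|\omega|/(2\pi j)\}$. These two parallel hyperplanes meet the open set in the theorem.

The inverse squared distance to a hyperplane is not locally integrable. So $q_\omega(z)<\infty$ forces the affine function $x^\top z$ to vanish on an open piece of each hyperplane, and hence $z=0$. Since $q_\omega\{F(\omega)e\}$ is finite for every $e$, we get $F(\omega)=0$. For all $\omega$, the bound $\sinc^2\le1$ gives $F(\omega)\preceq[\E\{y_X(t_0)\lambda_XXX^\top\}]^{-1}$. Integrating over $|\omega|\le4\pi\lambda_*$ proves \eqref{eq:cut}. \qed

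\end{document}
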